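# The Price of Merging Coresets in Ultrametric Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for fitting an ultrametric to Euclidean data merge clusters along a spanning tree and estimate, at every merge, the largest distance between the two sides (the *cut weight*). Cohen-Addad, de Joannis de Verclos and Lagarde (2021) obtain a factor $\sqrt2+\varepsilon$ from small coresets, but they repeatedly go back to the input points. We ask what is possible when the summary of a cluster must be computed from the summaries of its two parts alone.

For $\sqrt{2k-1}<c<\sqrt{2k+1}$, we show that summaries of size $\tilde\Theta(n^{1/k})$ are necessary and sufficient for a $c$-approximation. We also give matching bounds for every individual merge tree, in terms of a generalized Strahler number. The algorithm is deterministic, and the lower bounds are unconditional and hold for arbitrary randomized summaries. We derive the optimal exponents of mergeable summaries for the diameter, farthest neighbors and the minimum enclosing ball. All three need polynomial size for every constant factor, although they have polylogarithmic-space streaming approximations.

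## 1. Introduction

A hierarchical clustering is usually built from the bottom up, and it is natural to process it in the same direction: keep a short summary of each cluster, and combine two summaries whenever their clusters merge. Each point is then read once, and disjoint branches can be handled on different machines.

We study this strategy for the *best ultrametric fit* problem, $\mathrm{BUF}_\infty$, which asks for an ultrametric that dominates the Euclidean distances and stretches them as little as possible. Following Farach et al. (1995), the known algorithms compute a spanning tree and insert its edges by increasing length. When an edge joins two clusters $A$ and $B$, they estimate its cut weight

$$\mathrm{CW}(A,B)=\max_{x\in A,\,y\in B}\|x-y\|.$$

Cohen-Addad et al. (2021) do so within a factor $\sqrt2+\varepsilon$ by keeping a coreset of $O(1/\varepsilon)$ points per cluster. Their coresets, however, are never merged with each other. At every merge the smaller cluster is read in full, and repairing a coreset takes further scans of the union. Most of their analysis goes into bounding the cost of these scans.

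Are the scans needed? Streaming algorithms suggest that they are not: when points arrive one at a time, a constant number of stored points already gives the factor $\sqrt2+\varepsilon$ (Agarwal & Sharathkumar, 2015). We show that they are needed, and we determine the cost of giving them up.

### 1.1. Our Results

A *scheme* computes the summary of $A\cup B$ and an estimate of $\mathrm{CW}(A,B)$ from the summaries of $A$ and $B$ only. Its *size* is the number of bits in a summary. The optimal exponent of the size turns out to be a step function of the approximation factor, with jumps at $\sqrt3,\sqrt5,\sqrt7,\dots$

**Theorem 1.** *Fix an integer $k\ge1$ and a factor $c$ with $\sqrt{2k-1}<c<\sqrt{2k+1}$. Consider inputs of at most $n$ points in $\{-U,\dots,U\}^d$.*

*(i) A deterministic scheme of size $O_c(n^{1/k}d\log(ndU))$ gives a $c$-approximation of all cut weights, for every sequence of merges.*

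*(ii) Every randomized scheme with factor $c$ has size $\Omega(n^{1/k}/k^2)$, already for $d=\mathrm{polylog}\,n$ and $U=\mathrm{poly}(n)$. This holds even if the merges follow the exact minimum spanning tree, and even if we only require the resulting ultrametric to be a $c$-approximation for $\mathrm{BUF}_\infty$.*

Without scans, every factor below $\sqrt3$ thus requires summaries of linear size. The same proofs show that the best factor with polylogarithmic size is $\Theta(\sqrt{\log n/\log\log n})$.

The gap between streams and general merges is explained by a parameter of the merge tree. Fix an integer $m\ge2$. Every cluster has *$m$-rank* at least $0$, and it has $m$-rank at least $j+1$ if it contains $m$ disjoint clusters of $m$-rank at least $j$. Ranks are at most $\log_m n$. For $m=2$ the rank is the Strahler number, counted from $0$.

**Theorem 2.** *Let $m\ge2$ and $\varepsilon\in(0,1)$, and let $H$ be a hierarchy on $n$ points whose $m$-ranks are at most $K$, where $K\ge1$. For a merge $(A,B)$, let $a$ and $b$ denote the $m$-ranks of $A$ and $B$.*

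*(i) A deterministic scheme storing $\kappa=O(m(K/\varepsilon)^2\log(2K/\varepsilon))$ vectors per cluster achieves the factor $(1+\varepsilon)\sqrt{a+b+1}$ at every merge. It needs no advance knowledge of $H$ other than $K$, and runs in total time $O(nd\kappa\log n)$.*

*(ii) Fix any merge with $a+b\ge1$. A randomized scheme that achieves the factor $(1-\varepsilon)\sqrt{a+b+1}$ at this merge has size at least $m/(4(a+b)^2)$, already in dimension $O(\varepsilon^{-2}\log n)$.*

In a stream, one side of each merge is a single point and the other has rank at most $1$. Theorem 2 then recovers the streaming threshold $\sqrt2$ from both sides. Section 5 treats the diameter, farthest neighbors and enclosing balls. We leave open the logarithmic factors and the exact jump points in Theorem 1.

### 1.2. Related Work

Cohen-Addad et al. (2020) gave a near-linear time $5$-approximation of the cut weights, which Cohen-Addad et al. (2021) improved to $\sqrt2+\varepsilon$. Bathie & Lagarde (2025) reach any factor $c>1$ in time $\tilde O(n^{1+1/c^2})$. All three algorithms keep access to the input points during the merges, so our lower bounds do not apply to them.

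Mergeable summaries were formalized by Agarwal et al. (2013). Feldman et al. (2008) showed that deterministic streaming algorithms for total symmetric functions can be made mergeable, and constructed a promise problem for which this fails. Shi et al. (2023) studied the merging of coresets for polytope distance.

For the diameter, the best earlier mergeable summary that we know of records the extreme values of random projections (Indyk, 2003). It has size $\tilde O(n^{2/(c^2-1)})$; see Padaki et al. (2026). Our exponent is strictly smaller for every $c>\sqrt3$ other than the jump points. At $c=1.8$, for instance, it is $1/2$ instead of about $0.89$.

For streams with deletions, Padaki et al. (2026) and Giliberti & Hajiaghayi (2026) proved lower bounds of $n^{\Omega(1/(c^2\log(c+1)))}$. The latter authors also gave a sublinear-space algorithm with fast updates for $c>\sqrt3$. These lower bounds rely on linearity or on deletions, and do not cover general mergeable summaries.

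Several of our tools come from earlier work. The chains of Section 3 adapt the blurred ball cover of Agarwal & Sharathkumar (2015), which builds on Bădoiu & Clarkson (2003). Small balls are forgotten as in Cohen-Addad et al. (2021) and Halldórsson et al. (2025), and the use of levels goes back to Bentley & Saxe (1980). Giliberti et al. (2026) represent groups of points by a mean and a variance to obtain the optimal streaming factor $2/\sqrt e$ for enclosing balls. Their lower bound, like ours, combines a tree of almost orthogonal directions with a hybrid argument.

### 1.3. Technical Overview

Replacing a group of points by its mean and variance forgets one displacement per point. Doing the same to a group of means forgets a second one, and so on. The stored variance accounts for the sum of the *squared* lengths of these displacements, whereas the lengths themselves may add up. If $a$ displacements have been forgotten in $A$ and $b$ in $B$, then a vector from $A$ to $B$ is a sum of $a+b+1$ terms, and the Cauchy–Schwarz inequality bounds the loss by $\sqrt{a+b+1}$. The analysis of Cohen-Addad et al. (2021) is the case $(a,b)=(1,0)$, which their scans maintain at every merge. Our algorithm ensures that the number of forgotten displacements never exceeds the rank.

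For the lower bound, we put independent random sign vectors on the edges of an $m$-ary tree and place each leaf at the sum of the vectors above it. Distances then grow like the square root of the depth. We also plant one path whose edges all carry the same vector $u$, along which distances grow linearly. A short summary says almost nothing about a typical one of its $m$ child edges, so a node would need to know $u$ in order to keep the relevant one. A random translation of the whole input hides $u$ from the node. Each level therefore leaks only $O(\sqrt{s/m})$ in total variation, where $s$ is the size of the scheme.

## 2. Preliminaries

Points may be repeated. For a finite $S\subset\mathbb R^d$, let $F_S(q)=\max_{x\in S}\|q-x\|$ and let $\mathrm{rad}(S)=\min_qF_S(q)$ be the radius of its minimum enclosing ball. Both $\mathrm{rad}(A)$ and $\mathrm{rad}(B)$ are at most $\mathrm{CW}(A,B)$. A *$c$-approximation* of a number $v$ is a number in $[v,cv]$.

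### 2.1. Ultrametric embedding

The *distortion* of an ultrametric $\Delta$ with $\Delta(x,y)\ge\|x-y\|$ for all $x,y$ is $\max_{x\ne y}\Delta(x,y)/\|x-y\|$. Such an ultrametric is a $c$-approximation for $\mathrm{BUF}_\infty$ if its distortion is at most $c$ times the minimum.

A *hierarchy* is a rooted binary tree whose leaves index the points. The leaves below a node form a *cluster*, and the two children of a node form a *merge*. Inserting the edges of a spanning tree $T$ by increasing length defines a hierarchy with one merge per edge.

Given weights on the edges of $T$, their *Cartesian tree* represents the ultrametric in which $\Delta(x,y)$ is the largest weight on the path from $x$ to $y$. If $T$ is a minimum spanning tree (MST) and the weights are $c$-approximations of the cut weights, this ultrametric is a $c$-approximation for $\mathrm{BUF}_\infty$ (Cohen-Addad et al., 2020, Theorem 3.1).

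### 2.2. Schemes

A scheme of size $s$ assigns an $s$-bit summary $M_S$ to each cluster $S$. The summary of a leaf is a function of its point. At a merge $(A,B)$, both $M_{A\cup B}$ and the estimate are functions of $(M_A,M_B)$.

In the lower bounds these functions are arbitrary. They may depend on the hierarchy, on the node, and on a shared random string that is not counted in the size. We require success with probability $2/3$ on each input.

A *sign vector* is a uniformly random element of $\{-1,1\}^d$.

**Lemma 1** (Achlioptas, 2003). *Let $g_1,\dots,g_r$ be independent sign vectors, $w\in\mathbb R^r$ and $\varepsilon\in(0,1)$. Then $\|\sum_iw_ig_i\|^2$ lies within $(1\pm\varepsilon)d\|w\|^2$, except with probability at most $2\exp(-\varepsilon^2d/12)$.*

## 3. A mergeable approximation algorithm for the cut weights

An *atom* is a pair $\alpha=(\mu_\alpha,\sigma_\alpha)\in\mathbb R^d\times\mathbb R_{\ge0}$, to be thought of as a mean and a standard deviation. Set

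$$h_\alpha(q)=\|q-\mu_\alpha\|^2+\sigma_\alpha^2 .$$

We call $\alpha$ *valid* for $S$ if $h_\alpha(q)\le F_S(q)^2$ for all $q$. The atom $(x,0)$ is valid for every set containing $x$, and validity passes to supersets.

**Lemma 2.** *If $\alpha$ is valid for $A$ and $\beta$ is valid for $B$, then $\sigma_\alpha\le\mathrm{rad}(A)$ and*

$$\|\mu_\alpha-\mu_\beta\|^2+\sigma_\alpha^2+\sigma_\beta^2\le\mathrm{CW}(A,B)^2 .$$

*Proof.* For the first bound, take $q$ minimizing $F_A$. For the second, let $x\in A$ be farthest from $\mu_\beta$. The left-hand side equals $h_\alpha(\mu_\beta)+\sigma_\beta^2\le\|x-\mu_\beta\|^2+\sigma_\beta^2=h_\beta(x)\le F_B(x)^2$. □

Let $\alpha,\beta$ be atoms, $D=\|\mu_\alpha-\mu_\beta\|$ and $p\in[0,1]$. Then $(1-p)h_\alpha(q)+ph_\beta(q)=\|q-\mu_p\|^2+V(p)$, where

$$\mu_p=(1-p)\mu_\alpha+p\mu_\beta,\qquad V(p)=(1-p)\sigma_\alpha^2+p\sigma_\beta^2+p(1-p)D^2 .$$

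Define $\alpha\vee\beta=(\mu_p,\sqrt{V(p)})$ for a $p\in[0,1]$ maximizing $V$. It is computed in time $O(d)$, and it is valid for $S$ whenever $\alpha$ and $\beta$ are.

**Lemma 3.** *Let $\omega=\alpha\vee\beta$ and $\eta\in(0,1]$. Then $h_\alpha(\mu_\omega)\le\sigma_\omega^2$ and $h_\beta(\mu_\omega)\le\sigma_\omega^2$. Moreover, if $h_\beta(\mu_\alpha)>(1+\eta)\sigma_\alpha^2$, then $\sigma_\omega^2>(1+\eta^2/8)\sigma_\alpha^2$.*

*Proof.* We have $V(p)=(1-p)h_\alpha(\mu_p)+ph_\beta(\mu_p)$ and $V'(p)=h_\beta(\mu_p)-h_\alpha(\mu_p)$. At an interior maximum, both $h_\alpha(\mu_p)$ and $h_\beta(\mu_p)$ therefore equal $V(p)$. If the maximum is at $0$, then $h_\beta(\mu_0)\le h_\alpha(\mu_0)=V(0)$. The case $p=1$ is symmetric.

For the second statement, let $G=h_\beta(\mu_\alpha)-\sigma_\alpha^2>\eta\sigma_\alpha^2$. Then $V(p)=\sigma_\alpha^2+pG-p^2D^2$ and $D^2\le G+\sigma_\alpha^2\le2G/\eta$. Hence $V(\eta/4)\ge\sigma_\alpha^2+\eta G/8$. □

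### 3.1. A $(1+\varepsilon)\sqrt{a+b+1}$-approximation algorithm

We first prove Theorem 2(i) with exact real arithmetic. Set

$$\eta=\frac{\varepsilon}{8K},\qquad\tau=\frac{\eta^3}{20}.$$

A summary consists of a rank and a list of *chains*, each of which is a sequence of atoms. A single point $x$ has rank $0$ and one chain, containing $(x,0)$.

**Algorithm 1** Insert an atom $\beta$ into a chain

1. If the chain is empty, make $\beta$ its first atom and stop.
2. Let $\alpha$ be its last atom. If $h_\beta(\mu_\alpha)\le(1+\eta)\sigma_\alpha^2$, stop.
3. Append $\omega=\alpha\vee\beta$.
4. Delete every atom $\alpha'$ with $\sigma_{\alpha'}<\tau\sigma_\omega$, except the first atom of the chain.

**Algorithm 2** Merge the summaries of $A$ and $B$, of ranks $a\ge b$

1. Let $W^2$ be the maximum of $\|\mu_\alpha-\mu_\beta\|^2+\sigma_\alpha^2+\sigma_\beta^2$ over the atoms $\alpha$ of $A$ and $\beta$ of $B$.
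2. Output $\widehat{\mathrm{CW}}=(1+\varepsilon/2)\sqrt{a+b+1}\cdot W$.
3. If $a>b$, insert all atoms of $B$ into the first chain of $A$. Return the chains of $A$, with rank $a$.
4. If $a=b$ and there are fewer than $m$ chains in total, return all of them, with rank $a$.
5. Otherwise, insert all atoms of $A$ and $B$ into a new empty chain. Return this chain alone, with rank $a+1$.

By induction, every atom created while processing a cluster $S$ or its subclusters is valid for $S$.

**Claim 1.** *The rank stored for $S$ is its $m$-rank. The summary has fewer than $m$ chains, each with $O(\eta^{-2}\log(1/\eta))$ atoms.*

*Proof.* Let $w(S)$ be the largest number of disjoint clusters contained in $S$ that have the same $m$-rank as $S$. By definition of the rank, $1\le w(S)<m$. We show by induction that the stored rank is correct and that there are $w(S)$ chains. This is clear for a single point.

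Let $S=A\cup B$ with $a\ge b$. Every proper subcluster of $S$ lies in $A$ or in $B$, so it has rank at most $a$. The largest number of disjoint clusters of rank at least $a$ in $S$ is thus $w(A)$ if $a>b$, and $w(A)+w(B)$ if $a=b$. If this number is less than $m$, then $S$ has rank $a$ and the number equals $w(S)$. Otherwise $S$ has rank $a+1$ and $w(S)=1$. This agrees with Steps 3 to 5.

Along a chain, $\sigma^2$ grows by a factor at least $1+\eta^2/8$ per atom, by Lemma 3. Apart from the first atom, the retained values of $\sigma$ are positive and within a factor $1/\tau$ of each other. The bound on the length follows. □

Define $\lambda_0=0$ and $\lambda_j^2=(1+\eta)(1+\lambda_{j-1}^2)$. This sequence is increasing, and for $j\le K$,

$$\lambda_j^2\le j(1+\eta)^j\le j\exp(\varepsilon/8).\tag{1}$$

**Claim 2.** *If $S$ has rank $j$ and $x\in S$, then some atom $\alpha$ in the summary of $S$ satisfies*

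$$\|x-\mu_\alpha\|\le\lambda_j\sigma_\alpha+j\eta\cdot\mathrm{rad}(S).$$

*Proof.* We use induction on $j$. A cluster of rank $0$ stores all its points.

Let $j\ge1$, and let $S'$ be the largest cluster of rank less than $j$ that contains $x$. By induction, its summary has an atom $\beta$ with

$$\|x-\mu_\beta\|\le\lambda_{j-1}\sigma_\beta+(j-1)\eta\cdot\mathrm{rad}(S).$$

All clusters from the parent of $S'$ up to $S$ have rank $j$. Hence $\beta$ was inserted into a chain when $S'$ was merged, and that chain still belongs to the summary of $S$. Let $(\mu_1,\sigma_1),(\mu_2,\sigma_2),\dots$ be all the atoms placed in this chain so far, including the deleted ones. Let $(\mu_i,\sigma_i)$ be the one that was last just after the insertion of $\beta$.

In each case of Algorithm 1 we have $h_\beta(\mu_i)\le(1+\eta)\sigma_i^2$, using Lemma 3 for Step 3. By the Cauchy–Schwarz inequality,

$$\|\mu_\beta-\mu_i\|+\lambda_{j-1}\sigma_\beta\le\sqrt{(1+\lambda_{j-1}^2)\,h_\beta(\mu_i)}\le\lambda_j\sigma_i .$$

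Therefore

$$\|x-\mu_i\|\le\lambda_j\sigma_i+(j-1)\eta\cdot\mathrm{rad}(S).\tag{2}$$

If the $i$-th atom is still present, we are done. Otherwise $\sigma_i<\tau\cdot\mathrm{rad}(S)$, by Lemma 2. Lemma 3 gives $\|\mu_l-\mu_{l-1}\|\le\sigma_l$ and $\sigma_l\ge(1+\eta^2/17)\sigma_{l-1}$ for every $l\ge2$, so

$$\|\mu_i-\mu_1\|\le\sum_{l=2}^i\sigma_l\le18\sigma_i/\eta^2 .$$

Since $\lambda_j\le2/\eta^2$, inequality (2) yields

$$\|x-\mu_1\|\le20\sigma_i/\eta^2+(j-1)\eta\cdot\mathrm{rad}(S)\le j\eta\cdot\mathrm{rad}(S).$$

The first atom is never deleted, so it proves the claim. □

**Claim 3.** *At every merge, $\mathrm{CW}\le\widehat{\mathrm{CW}}\le(1+\varepsilon/2)\sqrt{a+b+1}\cdot\mathrm{CW}$.*

*Proof.* Lemma 2 gives $W\le\mathrm{CW}$, which is the second inequality. For the first, take $x\in A$ and $y\in B$ at distance $\mathrm{CW}$, and let $\alpha,\beta$ be their atoms from Claim 2. By the triangle inequality, Cauchy–Schwarz and (1),

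$$\begin{aligned}\mathrm{CW}&\le\|\mu_\alpha-\mu_\beta\|+\lambda_a\sigma_\alpha+\lambda_b\sigma_\beta+2K\eta\cdot\mathrm{CW}\\&\le\exp(\varepsilon/16)\sqrt{a+b+1}\cdot W+\tfrac\varepsilon4\,\mathrm{CW}.\end{aligned}\tag{3}$$

We conclude with the following bound, whose slack is used in Section 3.2:

$$\exp(\varepsilon/16)\le1+5\varepsilon/64\le(1+\varepsilon/2)(1-9\varepsilon/32).\tag{4}$$

□

A summary has at most $\min(\kappa,|S|)$ atoms, so a merge takes time $O(d\kappa\min(|A|,|B|))$. Each point is on the smaller side at most $\log_2n$ times. Theorem 2(i) follows from this count, Claim 1 and Claim 3.

### 3.2. Removing the real arithmetic

Our lower bounds count bits, so we now round the atoms. Suppose that the points lie in $\{-U,\dots,U\}^d$, and let $\delta=\varepsilon/(48nK)$. In Step 3 of Algorithm 1, replace $\omega=(\mu,\sigma)$ by a point $(\tilde\mu,\tilde\sigma)$ of a fixed dyadic grid with

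$$\|\tilde\mu-\mu\|\le\delta,\qquad\sigma+\delta\le\tilde\sigma\le\sigma+2\delta .$$

**Claim 4.** *The rounded algorithm has factor $(1+\varepsilon)\sqrt{a+b+1}$ and uses $O(\log(ndKU/\varepsilon))$ bits per coordinate.*

*Proof.* The quantity $\sqrt{\|q-\mu\|^2+\sigma^2}$ is $1$-Lipschitz in each of $q$, $\mu$ and $\sigma$. The conclusions of Lemma 3 therefore hold for the rounded atom, and Claim 1 is unchanged.

Each rounding increases $\sqrt{h_\omega}$ by at most $3\delta$. There are at most $nK$ roundings, because an atom is inserted at most once and then produces at most one atom, in a chain of higher rank. So all atoms of $S$ satisfy $\sqrt{h_\alpha}\le F_S+\xi$ with $\xi=\varepsilon/16$. This also bounds their coordinates, which gives the bit length.

If no rounding took place in $A$ or $B$, Claim 3 applies. Otherwise one of them contains two distinct integer points, so $\mathrm{CW}\ge1/2$ and $\xi\le\varepsilon\,\mathrm{CW}/8$. The proof of Lemma 2 now gives $\sigma_\alpha\le\mathrm{rad}(A)+\xi$ and

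$$\sqrt{h_\alpha(\mu_\beta)+\sigma_\beta^2}\le\sqrt{h_\beta(x)}+\xi\le\mathrm{CW}+2\xi .$$

Thus $W\le(1+\varepsilon/4)\mathrm{CW}$, and the upper bound follows from $(1+\varepsilon/2)(1+\varepsilon/4)\le1+\varepsilon$. Claim 2 holds with $\mathrm{rad}(S)+\xi$ in place of $\mathrm{rad}(S)$. This replaces $\varepsilon/4$ by at most $9\varepsilon/32$ in (3), and (4) still gives $\mathrm{CW}\le\widehat{\mathrm{CW}}$. □

For Theorem 1(i), take $m=\lfloor n^{1/k}\rfloor+1$ and $K=k$. All ranks are then at most $k-1$, so the factor is at most $(1+\varepsilon)\sqrt{2k-1}$, which is at most $c$ for small $\varepsilon$.

## 4. Matching lower bounds

### 4.1. A lower bound for every hierarchy

This section proves Theorem 2(ii). A *skeleton of depth $0$* on a cluster is empty. For $j\ge1$, a *skeleton of depth $j$* on $S$ consists of $m$ disjoint subclusters $S_1,\dots,S_m$, called its *children*, each with a skeleton of depth $j-1$. A cluster of $m$-rank at least $j$ has such a skeleton.

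Given a skeleton on $S$, a center $z\in\mathbb Z^d$ and $u\in\{-1,1\}^d$, we define two distributions for the points of $S$. In depth $0$, both put every point at $z$. In positive depth, both put the points outside the children at $z$, and fill the children independently as follows.

- The *null* distribution $\mathcal N_S(z)$ draws independent sign vectors $g_1,\dots,g_m$ and fills each $S_i$ from $\mathcal N_{S_i}(z+g_i)$.
- The *planted* distribution $\mathcal P_S(z,u)$ picks a uniformly random child $S_i$ and fills it from $\mathcal P_{S_i}(z+u,u)$. It fills the other children as in the null distribution.

In depth $j$, a planted sample always contains the point $z+ju$.

Fix a deterministic scheme of size $s$. Let $D_S(z,u)$ be the total variation distance between the laws of $M_S$ under $\mathcal N_S(z)$ and under $\mathcal P_S(z,u)$.

**Lemma 4.** *Let $z$ be uniform in $\{1,\dots,L\}^d$ and let $u$ be an independent sign vector. For a skeleton of depth $j$,*

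$$\mathbb E\,D_S(z,u)\le j\left(\sqrt{\frac{s\ln2}{2m}}+\frac dL\right).$$

*Proof.* For $j=0$ the two distributions coincide. Let $j\ge1$ and fix $z$. We pass through the hybrid $\mathcal N^{i,u}$, defined as $\mathcal N_S(z)$ conditioned on $g_i=u$.

First compare $\mathcal N^{i,u}$ with $\mathcal P_S(z,u)$ conditioned on picking $S_i$. In both, the points outside $S_i$ have the same law and are independent of the points inside. Moreover, $M_S$ is a function of $M_{S_i}$ and of the points outside $S_i$. The two laws of $M_S$ are therefore at distance at most $D_{S_i}(z+u,u)$.

Next compare $\mathcal N^{i,u}$ with $\mathcal N_S(z)$, by the usual information argument for the index problem. Under $\mathcal N_S(z)$ the $g_i$ are independent, so, in nats,

$$\sum_{i=1}^mI(g_i;M_S)\le I(g_1,\dots,g_m;M_S)\le s\ln2 .$$

By Pinsker's inequality, the distance between the two laws of $M_S$, averaged over $u$, is at most $\sqrt{I(g_i;M_S)/2}$. Averaging over $i$ and using concavity, we obtain

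$$\mathbb E_u\,D_S(z,u)\le\sqrt{\frac{s\ln2}{2m}}+\frac1m\sum_{i=1}^m\mathbb E_u\,D_{S_i}(z+u,u).$$

Finally, average over $z$. For each fixed $u$, the laws of $z+u$ and $z$ are at distance at most $d/L$. Since $0\le D_{S_i}\le1$, we get $\mathbb E\,D_{S_i}(z+u,u)\le\mathbb E\,D_{S_i}(z,u)+d/L$, and the induction hypothesis applies. □

Now fix a merge $(A,B)$ with skeletons of depths $a$ and $b$, and an offset $t\in\{1,2\}$. We use $t=1$ except in Section 5. Draw $z$ and $u$ as above, with $L=100(a+b+2)d$. Given $(z,u)$, fill $A$ and $B$ independently:

$$\mathcal N:\ \ \mathcal N_A(z)\times\mathcal N_B(z-tu),\qquad\quad\mathcal P:\ \ \mathcal P_A(z,u)\times\mathcal P_B(z-tu,-u).$$

Any remaining points are put at the origin. A *test* sees $z$, $u$, $M_A$, $M_B$ and the shared random string. It *succeeds* if, for 99% of the samples of each distribution, it names that distribution with probability at least $2/3$ over the random string.

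**Claim 5.** *If some test succeeds, then $s\ge m/(4(a+b)^2)$.*

*Proof.* Suppose that $s$ is smaller, and fix the random string. Given $(z,u)$, the two summaries are independent. The laws of $(z,u,M_A,M_B)$ under $\mathcal N$ and $\mathcal P$ are thus at distance at most $\mathbb E\,D_A(z,u)+\mathbb E\,D_B(z-tu,-u)$. The law of $(z-tu,-u)$ is within $2d/L$ of that of $(z,u)$. By Lemma 4, the distance is at most

$$(a+b)\sqrt{\frac{s\ln2}{2m}}+\frac{(a+b+2)d}L\le\sqrt{\frac{\ln2}8}+0.01<0.31 .$$

This holds for every random string. A successful test has advantage at least $2\cdot0.99\cdot\frac23-1=0.32$, a contradiction. □

It remains to compare the cut weights. Let $r=a+b+1$. Under $\mathcal P$, the points $z+au\in A$ and $z-(b+1)u\in B$ give $\mathrm{CW}\ge r\sqrt d$.

Under $\mathcal N$, the difference between a point of $A$ and a point of $B$ is a signed sum of at most $r$ independent sign vectors. For a suitable $d=O(\varepsilon^{-2}\log n)$, Lemma 1 and a union bound give $\mathrm{CW}\le\sqrt{(1+\varepsilon)rd}$ with probability at least $0.99$. Every $(1-\varepsilon)\sqrt r$-approximation of $\mathrm{CW}$ is then smaller than $r\sqrt d$.

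Comparing the estimate with $r\sqrt d$ is therefore a successful test, and Theorem 2(ii) follows from Claim 5.

### 4.2. Merging along the minimum spanning tree

In $\mathrm{BUF}_\infty$ the hierarchy depends on the points, so it could reveal the planted path. We prevent this by making the MST the same for all the hard inputs.

**Theorem 3.** *Let $k\ge1$, let $m\ge400k$ be a power of two, and let $n=2m^k$ and $c=(1-\varepsilon)\sqrt{2k+1}$ with $\varepsilon\in(0,1)$. There are a spanning tree $T$ and a hierarchy $H$ on $n$ indices with the following property. Consider the inputs, in dimension $\mathrm{poly}(\log n,1/\varepsilon)$ and with integer coordinates bounded by $\mathrm{poly}(n/\varepsilon)$, whose unique MST is $T$ and induces $H$. Suppose that on these inputs a scheme either $c$-approximates the last cut weight, or outputs weights whose Cartesian tree is a $c$-approximation for $\mathrm{BUF}_\infty$. Then its size is at least $m/(16k^2)-1$.*

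*Proof.* Let $\nu=\log_2m$ and $\ell=k\nu+1$. Let $H$ be the complete binary tree of height $\ell$, with last merge $(A,B)$. The clusters whose heights are multiples of $\nu$ form skeletons of depth $k$ on $A$ and $B$. The *level* of a pair of leaves is the height of the smallest cluster containing both.

For each merge, $T$ has an edge between the leftmost leaves of the two sides. Give this edge a length equal to its level, and let $d_T$ be the resulting path metric. A pair of level $i$ has $d_T=i$ if it is an edge, and $i+1\le d_T\le i^2$ otherwise.

The metric $\sqrt{d_T}$ is Euclidean, as one sees by using an orthogonal direction for each edge. By the lemma of Johnson & Lindenstrauss (1984), there is a map $\varphi$ from the leaves into dimension $O(\ell^4\log n)$ whose squared distances are within $1/10$ of $d_T$.

Let $\theta=\varepsilon/\ell^2$. We sample from $\mathcal N$ or $\mathcal P$ and append to the point at each leaf $v$ the fixed vector $\sqrt{\theta d}\,\varphi(v)$. Claim 5 still applies, since these vectors can be built into the functions computed at the leaves. From now on we measure lengths in units of $\sqrt d$, and write $Q$ for the squared distance of a pair. Set

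$$\rho(i)=2\lceil i/\nu\rceil\ \text{ for }i<\ell,\qquad\rho(\ell)=2k+1 .$$

**Claim 6.** *For a suitable $d=O(k^2\theta^{-2}\log n)$, the following holds with probability at least $0.99$ under each distribution. Every pair of level $i$ satisfies $Q\ge\rho(i)+\theta d_T-\theta/5$. Moreover, $Q\le\rho(i)+\theta d_T+\theta/5$ for the edges of $T$, and under $\mathcal N$ for all pairs.*

Before $\varphi$ is appended, the difference of a pair of level $i$ is a signed sum of $\rho(i)$ sign vectors. Under $\mathcal N$ they are independent. Under $\mathcal P$, conditioned on the planted children, they are independent except for repeated copies of $u$. These copies all have the same sign. Indeed, for $i<\ell$ at most one of the two branches follows a planted path, and for $i=\ell$ the signs agree by construction. After collecting terms, the squared coefficients therefore sum to at least $\rho(i)$, with equality if $u$ occurs at most once.

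With probability at least $1-2k/m\ge0.995$, no planted child is a leftmost child. In that case $u$ occurs at most once for each edge of $T$. For $i<\ell$, this is because the two branches use only leftmost children after their first step. For $i=\ell$, only the offset contributes a copy of $u$. The claim follows from Lemma 1 with precision $\theta/(10(2k+1))$ and a union bound.

Scaling by a polynomially large integer and rounding the appended vectors makes all coordinates integers. In the rescaled units, Claim 6 remains true with $\theta/3$ in place of $\theta/5$. Since $\rho$ is nondecreasing, the edges of $T$ get strictly longer as their level increases, and a non-edge of level $i$ is strictly longer than every edge of level at most $i$. Hence $T$ is the unique MST, and it induces $H$.

Under $\mathcal N$, every pair of level $i$ has $\rho(i)\le Q\le\rho(i)+2\varepsilon$. The ultrametric $\sqrt{\rho(i)+2\varepsilon}$ thus has distortion at most $\sqrt{1+\varepsilon}$, and all distances are at most $\sqrt{(1+\varepsilon)(2k+1)}$. A correct estimate of the last cut weight, and every value of a $c$-approximate ultrametric, is then at most

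$$c(1+\varepsilon)\sqrt{2k+1}<2k+1 .$$

Under $\mathcal P$, the last cut weight is at least $2k+1$, and so is the largest value of any dominating ultrametric.

The largest value of a Cartesian tree is the largest weight. One extra bit per summary records whether some weight inside the cluster has reached $2k+1$. In both cases of the theorem we thus obtain a successful test for a scheme of size $s+1$, and Claim 5 gives $s+1\ge m/(16k^2)$. □

Theorem 1(ii) follows by taking $\varepsilon$ small and $m$ the largest power of two with $2m^k\le n$, so that $m\ge n^{1/k}/4$. It would not help to hand the scheme the endpoints of the current edge: they are leftmost points, which a summary can carry in polylogarithmically many extra bits.

For schemes of polylogarithmic size, Theorem 3 applies with $m=\mathrm{polylog}\,n$ and $k=\Omega(\log n/\log\log n)$. Theorem 2(i) with $m=\lceil\log_2n\rceil$ matches the resulting factor $\Omega(\sqrt{\log n/\log\log n})$.

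## 5. Diameter, farthest neighbors and enclosing balls

We now require that the answer for a cluster $S$ be computable from $M_S$, for every hierarchy on at most $n$ points. The dimension is a sufficiently large polylogarithm, and the coordinates are polynomially bounded integers.

**Theorem 4.** *Fix $k\ge1$ and $c$. The optimal size of a $c$-approximate scheme, deterministic or randomized, is $\tilde\Theta(n^{1/k})$ in each of the following cases.*

| Quantity | Range of $c$ |
|---|---|
| Diameter of $S$ | $\sqrt{2k-1}<c<\sqrt{2k+1}$ |
| Farthest distance $F_S(q)$ from a query $q$ | $\sqrt k<c<\sqrt{k+1}$ |
| Enclosing radius $\mathrm{rad}(S)$ | $\sqrt k<c<\sqrt{k+1}$ |

*Proof.* For the upper bounds, use the scheme of Theorem 1(i), whose ranks are at most $k-1$. The diameter of $S$ is the largest cut weight of a merge inside $S$, so it suffices to store the largest estimate. Treating $\{q\}$ as a cluster of rank $0$ gives a $(1+\varepsilon)\sqrt k$-approximation of $F_S(q)$ for every $q\in\mathbb R^d$. Minimizing this estimate over $q$ gives a ball that contains $S$ and has radius at most $(1+\varepsilon)\sqrt k\cdot\mathrm{rad}(S)$.

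For the lower bounds, use the distributions of Section 4.1 with $a=b=k$, $m=\lfloor(n/2)^{1/k}\rfloor$ and $S=A\cup B$. The bounds under $\mathcal N$ below hold with probability $0.99$, by Lemma 1.

With $t=1$, the diameter is at most $\sqrt{(1+\varepsilon)(2k+1)d}$ under $\mathcal N$, and at least $(2k+1)\sqrt d$ under $\mathcal P$.

With $t=2$, let $q=z-u$, which the test knows. Under $\mathcal N$ we have $\mathrm{rad}(S)\le F_S(q)\le\sqrt{(1+\varepsilon)(k+1)d}$. Under $\mathcal P$, the set $S$ contains both points $q\pm(k+1)u$, so $F_S(q)\ge\mathrm{rad}(S)\ge(k+1)\sqrt d$.

In each case, for small $\varepsilon$, a $c$-approximation gives a successful test, and Claim 5 yields size $\Omega(n^{1/k}/k^2)$. □
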